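# When Order Does Not Matter in Additive Optimal Transport Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Additive optimal transport regression (ADOPT) replaces a sum of predictor effects by a composition of transports, so the model depends on the order in which the predictors are listed. For responses in the one-dimensional Wasserstein space, we ask what it means when this choice makes little difference. With continuous predictors, a regression function that fits an order and its reverse is a classical additive model with a link, wherever two predictors act together. For bi-Lipschitz transports this is stable: if both orders fit within $\delta$, an order-free model fits within $O(\delta^{1/4})$. The exponent $1/4$ is optimal. With two binary predictors the optimal bound is of order $1/\log(1/\delta)$, and without a Lipschitz bound, almost commuting transports need not be near commuting ones. Consequently, learning the order of two predictors takes polynomially many observations when they are continuous and exponentially many when they are binary.

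## 1 INTRODUCTION

We consider regression of a random distribution $Y$ on predictors $X_1,\dots,X_p$. The ADOPT model of Song and Müller (2025) represents the conditional Fréchet mean as
$$m(x)=[T_1(x_1)\oplus\cdots\oplus T_p(x_p)](\mu),$$
where each $T_j(x_j)$ is a transport and $\oplus$ is composition. As in classical additive regression, each predictor has its own component.

Composition is not commutative, however, and covariates rarely come with a natural order. An obvious diagnostic is to refit the model with the predictors reversed. Suppose that both versions fit well. Is the regression function then close to one for which order is irrelevant, and what do such functions look like?

We answer both questions, with sharp rates. The difficulty is that an approximate commutation relation has to be propagated across the whole support, and each application of a transport can multiply the error by a constant. For binary predictors this exponential growth does occur. For continuous predictors we show that the intermediate predictor values force errors to accumulate only linearly.

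**Outline of the paper**: Sections 2 and 3 cover related work and notation. Section 4 states the results, and Section 5 constructs the examples that make them sharp. The remaining proofs are in the Supplement.

## 2 RELATED WORK

The algebra of transports was introduced for distributional time series by Zhu and Müller (2023), where time supplies the order. Zhu and Müller (2025) postulate a true order in a parametric transport regression and select it consistently under an identifiability assumption. Song and Müller (2025) take the order as given. They control the failure of transports to commute with the noise through a small error assumption. Other recent models avoid composition altogether (Chen et al., 2026; Kim and Zhu, 2026; Choi et al., 2026).

Our exact characterization is a short consequence of the theorem of Hölder (1901) on ordered groups. It is close in spirit to classical additive representation theorems (Debreu, 1960; Aczél, 1966). The main contribution here is stability. The closest results we know concern approximate flows on an interval (Przebieracz, 2009; Chudziak, 2012). There the relation $f(s)\circ f(t)\approx f(s+t)$ is assumed, so the additive parametrization is given. We have to construct it.

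Whether almost commuting objects are near commuting ones is a classical question in other settings. The answer is yes for two bounded Hermitian matrices (Lin, 1997), with optimal exponent $1/2$ (Kachkovskiy and Safarov, 2016). It is no for two unitary matrices (Voiculescu, 1983) and yes for permutations (Arzhantseva and Păunescu, 2015). We are not aware of an earlier answer for increasing homeomorphisms of an interval. Our proofs borrow Poincaré's rotation number and the doubling argument of Hyers (1941).

## 3 PRELIMINARIES

### 3.1 Transports

Let $\mathcal T$ be the group of increasing homeomorphisms of $[0,1]$. We write $fg$ for $f\circ g$, which is $g\oplus f$, and $fu$ for $f(u)$. An atomless distribution with support $[0,1]$ is identified with its quantile function, an element of $\mathcal T$. The optimal transport from $\mu$ to $\nu$ is then $\nu\mu^{-1}$, and $f$ pushes $\mu$ forward to $f\mu$.

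We use the distance
$$\|f-g\|=\max_u|fu-gu|.$$
For transports, this is the supremum over all $\nu$ of the 2-Wasserstein distance between $f\#\nu$ and $g\#\nu$. For quantile functions, it is the $\infty$-Wasserstein distance. Note that $\|fh-gh\|=\|f-g\|$ for $h\in\mathcal T$.

For $\Lambda\ge2$, let $\mathcal T_\Lambda$ be the set of $f\in\mathcal T$ such that $f$ and $f^{-1}$ are $\Lambda$-Lipschitz.

### 3.2 Additive transport models

A regression function is a continuous map $m:\mathcal X\to\mathcal T$, where $\mathcal X=[0,1]^p$ or $\{0,1\}^p$ and $p\geq 2$. For a permutation $\pi$, let $\mathcal M_\pi$ consist of the functions
$$m(x)=T_{\pi(p)}(x_{\pi(p)})\cdots T_{\pi(1)}(x_{\pi(1)})\,\mu,$$
with continuous $\mathcal T$-valued components $T_j$ and a free intercept $\mu\in\mathcal T$. Requiring $\mathbb E T_j(X_j)=\mathrm{id}$ does not change this class: starting from the left, absorb the mean of each factor into the next one.

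The *main effects* of $m$ are
$$f_j(s)=m(se_j)\,m(0)^{-1},$$
where $e_j$ is the $j$th unit vector. They do not refer to any order, and
$$m\in\mathcal M_\pi\iff m(x)=f_{\pi(p)}(x_{\pi(p)})\cdots f_{\pi(1)}(x_{\pi(1)})\,m(0)\ \text{ for all }x.\tag{1}$$
Indeed, take $\pi=\mathrm{id}$ and put $c_j=T_p(0)\cdots T_{j+1}(0)$. Then $f_j(s)=c_jT_j(s)c_{j-1}^{-1}$, and the product telescopes.

**Definition 1 (Order-free models)** *Let $\mathcal M_\to$ and $\mathcal M_\leftarrow$ be the classes for the order $1,\dots,p$ and for its reverse. The order-free class is $\mathcal M_*=\bigcap_\pi\mathcal M_\pi$. With distances measured by $\sup_x\|m(x)-\tilde m(x)\|$, set*
$$\Delta(m)=\max\{\operatorname{dist}(m,\mathcal M_\to),\operatorname{dist}(m,\mathcal M_\leftarrow)\},\qquad \rho(m)=\operatorname{dist}(m,\mathcal M_*).$$

Clearly $\Delta\le\rho$. We seek a converse under the following condition.

**Assumption 1** The transport $m(x')m(x)^{-1}$ belongs to $\mathcal T_\Lambda$ for all $x,x'\in\mathcal X$.

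Under Assumption 1, the main effects $\tilde f_j$ of any other regression function $\tilde m$ satisfy
$$\|\tilde f_j(s)-f_j(s)\|=\|\tilde m(se_j)-f_j(s)\tilde m(0)\|\le(1+\Lambda)\sup_x\|\tilde m(x)-m(x)\|.\tag{2}$$

## 4 ORDER-FREE TRANSPORT REGRESSION

### 4.1 Population Model

**Theorem 1** *For a regression function $m$ on $[0,1]^p$, the following are equivalent.*

1. *$m\in\mathcal M_\to\cap\mathcal M_\leftarrow$.*
2. *$m\in\mathcal M_*$.*
3. *There are disjoint open intervals such that every $F(x)=m(x)m(0)^{-1}$ is the identity outside their union. On each of these intervals $J$, either $F(x)$ depends on only one coordinate of $x$, or*
$$F(x)u=H^{-1}\{H(u)+\tau_1(x_1)+\cdots+\tau_p(x_p)\}\tag{3}$$
*for an increasing homeomorphism $H:J\to\mathbb R$ and continuous real functions $\tau_j$.*

When $J=(0,1)$, equation (3) says that a draw $Z$ from $m(x)$ satisfies $H(Z)=\sum_j\tau_j(x_j)+e$, where the law of $e$ does not depend on $x$. This is the classical additive model for a transformed response (Breiman and Friedman, 1985).

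### 4.2 Stability

**Theorem 2 (Continuous predictors)** *Let $\mathcal X=[0,1]^p$.*

*(a) Under Assumption 1,*
$$\rho(m)\le Cp\,\Delta(m)^{1/4},$$
*where $C$ depends only on $\Lambda$. The approximating order-free model can be chosen with every main effect within $C\Delta(m)^{1/4}$ of that of $m$.*

*(b) For every $\delta\in(0,1)$ there is a smooth $m\in\mathcal M_\to$, satisfying Assumption 1 with $\Lambda=2$, such that $\Delta(m)\le\delta$ and $\rho(m)\ge c\,\delta^{1/4}$. Here $c>0$ is an absolute constant.*

Part (a) needs no modulus of continuity in $x$. It does need connected predictor domains. For two binary predictors there are only two nontrivial main effects, and the answer changes.

**Theorem 3 (Two transports)** *Let $\Lambda\ge2$, $\delta\in(0,1)$ and*
$$\omega=\min\left\{1,\ \frac{\log\Lambda}{\log(1/\delta)}\right\}.$$

*(a) If $f,g\in\mathcal T_\Lambda$ and $\|fg-gf\|\le\delta$, there are commuting $\tilde f,\tilde g\in\mathcal T$ with $\max\{\|\tilde f-f\|,\|\tilde g-g\|\}\le105\,\omega$.*

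*(b) For some such $f,g$, this maximum is at least $c\,\omega$ for every commuting pair in $\mathcal T$, where $c>0$ is an absolute constant.*

For $\mathcal X=\{0,1\}^2$, part (a) and Supplement A.1 give
$$\rho(m)\le C/\log\{1/\Delta(m)\}\tag{4}$$
under Assumption 1, for small $\Delta(m)$. Taking $\Lambda=1/\delta$ in part (b) gives transports whose commutator tends to zero while their distance from all commuting pairs stays bounded below.

### 4.3 Estimating the Order

Let $p=2$ and observe $n$ independent copies of $(X,Y)$. Here $X$ is uniform on $\mathcal X$, and $Y$ is the quantile function of a random distribution on $[0,1]$ with conditional Fréchet mean $\mathbb E(Y\mid X)=m(X)$. Suppose that $m\in\mathcal M_\to\cup\mathcal M_\leftarrow$ satisfies Assumption 1 with $\Lambda=16$, that $\|m(x)-m(x')\|\le|x-x'|$, and that $\rho(m)\ge r$.

Let $n(r)$ be the least sample size at which some rule, possibly randomized, names the correct order with probability at least $3/4$ under every such law.

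**Corollary 1** *As $r\to0$,*
$$\log n(r)\asymp\log(1/r)\ \text{ if }\mathcal X=[0,1]^2,\qquad \log n(r)\asymp 1/r\ \text{ if }\mathcal X=\{0,1\}^2.$$

## 5 EXTREMAL EXAMPLES

### 5.1 Continuous predictors: proof of Theorem 2(b)

Let $\gamma=10^{-3}$ and $0<\epsilon\le1/2$. Choose a smooth $v:[0,1]\to[0,\gamma]$ that vanishes at $0$ and $1$, has $|v'|\le20\gamma$, and satisfies
$$v=\gamma\text{ on }[0.1,0.2]\cup[0.8,0.9],\qquad v=\gamma\epsilon\text{ on }[0.3,0.7],\qquad v\ge\gamma\epsilon\text{ on }[0.1,0.9].$$
Fix a smooth $\psi:[0,1]\to[-1,1]$ with $|\psi'|\le20$, equal to $-1$ on $[0,0.4]$ and to $1$ on $[0.6,1]$. Write $\exp(w)$ for the time-one map of a vector field $w$, and set
$$f_1(s)=\exp\{(s+\epsilon s^2\psi)v\},\qquad f_2(t)=\exp(\epsilon tv).$$
Let $m=f_2f_1\in\mathcal M_\to$ and $\bar m=f_1f_2\in\mathcal M_\leftarrow$. The vector fields are $60\gamma$-Lipschitz, so both functions satisfy Assumption 1 with $\Lambda=2$.

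Each map moves points by at most $2\gamma$. From a starting point outside $[0.38,0.62]$, the function $\psi$ is constant along all the trajectories involved, so the two maps commute there. On $[0.35,0.65]$, the map $f_2(t)$ is translation by $\gamma\epsilon^2t$, and the first two derivatives of $f_1(s)-\mathrm{id}$ are $O(\epsilon^2)$. Hence
$$\sup_x\|m(x)-\bar m(x)\|_{C^1}\le C\epsilon^4,\tag{5}$$
and $\Delta(m)\le C\epsilon^4$.

Suppose that $\tilde m\in\mathcal M_*$ is within $c\epsilon$ of $m$ or of $\bar m$, with $c$ small. By (2), $\tilde f_1(1)$ has no fixed point in $[0.15,0.85]$, and $\tilde f_2(1)$ moves the point $0.15$. By Theorem 1, the representation (3) then holds on a single interval containing $[0.15,0.85]$. So $\tilde f_1(1)-\tilde f_1(\tfrac12)\tilde f_1(\tfrac12)$ has constant sign there.

However, $f_1(1)-f_1(\tfrac12)f_1(\tfrac12)$ equals $-\gamma\epsilon/2$ at $0.15$ and $\gamma\epsilon/2$ at $0.85$. This contradicts (2). Thus $\rho(m),\rho(\bar m)\ge c\epsilon$, and it remains to take $\epsilon$ to be a small multiple of $\delta^{1/4}$. ∎

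### 5.2 Binary predictors: proof of Theorem 3(b)

The idea is to confine the failure of commutation to an exponentially short interval. Let $N\ge4$ be an integer and $d(y)=\operatorname{dist}(y,\mathbb Z)$. On $\mathbb R$, define
$$G(y)=y+1,\qquad F(y)=y+\frac{1-8\{d(y)-1/4\}_+\mathbf 1_{y>0}}{100N},$$
and the probability density
$$q(y)=Z^{-1}\left(N^{-1}e^{-|y|/N}+e^{-||y|-2N|/4}\right)\Lambda^{-(N-|y|)_+\{d(y)-1/8\}_+}.$$
The normalizing constant satisfies $8\le Z\le18$. Let $Q$ be the distribution function of $q$, and put $f=QFQ^{-1}$ and $g=QGQ^{-1}$.

We have $|\log q(y+1)-\log q(y)|\le\frac14+\frac38\log\Lambda\le\log\Lambda$, so $g\in\mathcal T_\Lambda$. The function $\log q$ is Lipschitz with constant $\frac14+(N+1)\log\Lambda$. Since $|F-\mathrm{id}|\le1/(100N)$ and $|F'-1|\le0.02$, also $f\in\mathcal T_\Lambda$.

The maps $FG$ and $GF$ differ only on $(-3/4,-1/4)$. There both take values in $[3/16,13/16]$, where $q\le\Lambda^{-(N-1)/16}$. Therefore
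$$\|fg-gf\|\le\tfrac12\int_0^1|(fg)'-(gf)'|\le\Lambda^{-(N-1)/16}.\tag{6}$$

Put $u_-=Q(-2N)$ and $u_+=Q(2N+\frac12)$. A quarter of every unit interval has $d\le1/8$, so $g-\mathrm{id}\ge c/N$ on $[u_-,u_+]$. Also $q\ge c$ within distance $3$ of $\pm2N$. This gives
$$f-\mathrm{id}\ge c/N\ \text{ on }[u_-,Q(-2N+2)],\qquad fu_+-u_+\le-c/N.$$

Suppose that a commuting pair $\tilde f,\tilde g$ lies within a sufficiently small multiple of $1/N$ of $f,g$. Then $\tilde g>\mathrm{id}$ on $[u_-,u_+]$. Hence $u_+=\tilde g^kw$ for some $k$ and some $w\in[u_-,\tilde gu_-]\subset[u_-,Q(-2N+2)]$. It follows that
$$\tilde fu_+=\tilde g^k\tilde fw>\tilde g^kw=u_+,$$
whereas $\tilde fu_+<u_+$. So no such pair exists. The least $N\ge4$ for which the bound in (6) is at most $\delta$ satisfies $1/N\ge c\,\omega$. ∎

## 6 DISCUSSION

With continuous predictors, an ADOPT model that fits in two opposite orders is close to an additive model with a link, except on parts of the support where only one predictor matters. In this sense, the extra flexibility that ADOPT offers for joint effects comes with a dependence on the order. With binary predictors, agreement between the two orders is much weaker evidence that an order-free model fits.

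The results concern univariate distributions and the uniform distance. We do not know whether the factor $p$ in Theorem 2(a) is needed. For more than two discrete predictors, or more than two levels, the lower bound of Theorem 3 still applies, but we have no matching upper bound.

## References

Aczél, J. (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.

Arzhantseva, G. and Păunescu, L. (2015). Almost commuting permutations are near commuting permutations. *J. Funct. Anal.* 269.

Breiman, L. and Friedman, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* 80.

Chen, Y., Li, T., Bai, Y. and Lin, Z. (2026). Multi-transport distributional regression. arXiv:2601.03674.

Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

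Chudziak, J. (2012). Approximate dynamical systems on interval. *Appl. Math. Lett.* 25.

Debreu, G. (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.

Hölder, O. (1901). Die Axiome der Quantität und die Lehre vom Mass. *Ber. Verh. Sächs. Ges. Wiss. Leipzig* 53.

Hyers, D. H. (1941). On the stability of the linear functional equation. *Proc. Natl. Acad. Sci. USA* 27.

Kachkovskiy, I. and Safarov, Y. (2016). Distance to normal elements in C*-algebras of real rank zero. *J. Amer. Math. Soc.* 29.

Kim, K. and Zhu, C. (2026). Kantorovich regression analysis of random distributions with mixed predictors. arXiv:2603.08511.

Lin, H. (1997). Almost commuting selfadjoint matrices and applications. *Fields Inst. Commun.* 13.

Navas, A. (2011). *Groups of Circle Diffeomorphisms*. University of Chicago Press.

Przebieracz, B. (2009). On the stability of the translation equation. *Publ. Math. Debrecen* 75.

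Song, W. and Müller, H.-G. (2025). ADOPT: Additive optimal transport regression. arXiv:2512.08118.

Voiculescu, D. (1983). Asymptotically commuting finite rank unitary operators without commuting approximants. *Acta Sci. Math. (Szeged)* 45.

Zhu, C. and Müller, H.-G. (2023). Autoregressive optimal transport models. *J. R. Stat. Soc. B* 85.

Zhu, C. and Müller, H.-G. (2025). Geodesic optimal transport regression. Preprint version: arXiv:2312.15376.

---

# Supplementary Materials

## A Technical Details

### A.1 Conventions and Reduction to Main Effects

Constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $\Lambda$ unless stated otherwise.

Let Assumption 1 hold and write $\Delta=\Delta(m)$. Suppose that $x$ is supported on coordinates below $k$. By (1), every $\tilde m\in\mathcal M_\to$ satisfies $\tilde m(x+te_k)=\tilde f_k(t)\tilde m(x)$. Together with (2), this gives
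$$\|m(x+te_k)-f_k(t)m(x)\|\le2(1+\Lambda)\Delta\le3\Lambda\Delta.\tag{S.1}$$
Using $\mathcal M_\leftarrow$, the same bound holds when $x$ is supported on coordinates above $k$. Hence
$$\|f_j(s)f_k(t)-f_k(t)f_j(s)\|\le6\Lambda\Delta\qquad(j\ne k).\tag{S.2}$$

Conversely, suppose that continuous $\tilde f_j$ lie within $r$ of the $f_j$ and commute for distinct $j$. Then $\tilde m(x)=\tilde f_p(x_p)\cdots\tilde f_1(x_1)m(0)$ is order-free. Put $x^k=(x_1,\dots,x_k,0,\dots,0)$ and $S_k=m(x^k)m(x^{k-1})^{-1}$, so that $m(x)=S_p\cdots S_1m(0)$. By (S.1), $\|S_k-\tilde f_k(x_k)\|\le r+3\Lambda\Delta$. Each product $S_p\cdots S_{k+1}$ is $\Lambda$-Lipschitz. Replacing the factors one at a time, starting with $S_1$, gives
$$\rho(m)\le p\Lambda(r+3\Lambda\Delta).\tag{S.3}$$

We will construct the $\tilde f_j(s)$ as homeomorphisms of disjoint open intervals and extend them by the identity. This preserves continuity in $s$, because only finitely many of the intervals exceed any given length.

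### A.2 Proof of Theorem 1

By (1), statement 3 implies statement 2, which implies statement 1.

Assume statement 1. By (1), the groups $G_j$ generated by $\{f_j(s):s\in[0,1]\}$ commute with one another. Each $G_j$ is path connected, so its orbits are points or open intervals.

For $k\ne j$, the group $G_k$ preserves the fixed set of $G_j$. By connectedness it preserves each component of the complement, that is, each nontrivial orbit of $G_j$. By symmetry, any two nontrivial orbits of any of the groups are equal or disjoint. These orbits are the intervals $J$.

If $J$ is an orbit of only one group, then only that predictor acts on $J$. Suppose that it is an orbit of both $G_j$ and $G_k$. An element of $G_j$ that fixes some $u_0\in J$ fixes all of $G_ku_0=J$. So $G_j|_J$ acts freely and transitively.

Hölder's theorem (Navas, 2011, Section 2.2.4) states that a group acting freely on an open interval by increasing homeomorphisms, ordered by evaluation at a point, has an order-preserving embedding $\varphi$ into $(\mathbb R,+)$. Here the image is order-isomorphic to $J$, so it is all of $\mathbb R$. Define $H(gu_0)=\varphi(g)$.

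In the coordinate $H$, the group $G_j|_J$ consists of all translations. The other groups commute with it, so they also act by translations. This gives (3). ∎

### A.3 Proof of Theorem 2(a)

By a *family* we mean a compact connected subset of $\mathcal T_\Lambda$ that contains the identity and is closed under inversion. The *envelope* of a family $\mathcal A$ is $\alpha u=\max_{f\in\mathcal A}fu$. It lies in $\mathcal T_\Lambda$, and the words of length $k$ in $\mathcal A$ satisfy
$$\mathcal A^ku=[\alpha^{-k}u,\alpha^ku].$$
In particular, $|fu-u|\le\Lambda(\alpha u-u)$ for $f\in\mathcal A$.

Two families $\mathcal A,\mathcal B$ *$\delta$-commute* if $\|fg-gf\|\le\delta$ for all $f\in\mathcal A$ and $g\in\mathcal B$. Taking maxima shows that the bound still holds when $f$, $g$ or both are replaced by the envelopes $\alpha,\beta$.

We repeatedly use the following fact. If $f\in\mathcal T_\Lambda$, $\|fh-hf\|\le\delta$ and $hu\ge u$, then
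$$\Lambda^{-1}(hu-u)-\delta\le h(fu)-fu\le\Lambda(hu-u)+\delta.\tag{S.4}$$

Let $g\in\mathcal T_\Lambda$ and $gz>z$. Write $I_g$ for the component of $\{g>\mathrm{id}\}$ that contains $z$. The *counting function* $H:I_g\to\mathbb R$ equals $n$ at $u_n=g^nz$ and is affine between consecutive $u_n$. It satisfies $H'(u)\asymp1/(gu-u)$.

The proof uses three lemmas, which are proved in Section A.6.

**Lemma 1 (Closing off an interval)** *Let $H$ be an increasing homeomorphism from an open interval containing $[s,t]$ onto $\mathbb R$, and let $r>0$. There is an increasing homeomorphism $\tilde H:(s,t)\to\mathbb R$ with the following property. Suppose that $f\in\mathcal T_\Lambda$ moves $s$ and $t$ by at most $r$, that $\Phi$ is an increasing homeomorphism of $\mathbb R$, and that $|H^{-1}\Phi H-f|\le r$ on $(s,t)$. Then $|\tilde H^{-1}\Phi\tilde H-f|\le7r$ on $(s,t)$.*

**Lemma 2 (The weaker family is almost commutative)** *Let $\mathcal A,\mathcal B$ be $\delta$-commuting families with envelopes $\alpha,\beta$. If $\beta u-u\le M(\alpha u-u)$ at a point $u$, then $|gg'u-g'gu|\le C(\Lambda,M)\,\delta$ for all $g,g'\in\mathcal B$.*

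**Lemma 3 (Errors stay bounded along an orbit)** *Let $\mathcal B$ be a family, let $g\in\mathcal B$ have counting function $H$, and let $\kappa>0$ be sufficiently small in terms of $\Lambda$. Suppose that on an interval $I\subset I_g$,*
$$g-\mathrm{id}\ge\sqrt\kappa\qquad\text{and}\qquad|hh'-h'h|\le\kappa\ \text{ for all }h,h'\in\mathcal B.$$
*Let $y_0,\dots,y_k$ satisfy $|y_{i+1}-gy_i|\le\kappa$ and $[H(y_i)-10,H(y_i)+10]\subset H(I)$. Then $|H(y_k)-H(y_0)-k|\le C$.*

By (S.2), the families $\mathcal F_j=\{f_j(s)^{\pm1}:s\in[0,1]\}$ pairwise $\delta$-commute, with $\delta=6\Lambda^3\Delta$. By (S.3), it suffices to find commuting approximations within $C\delta^{1/4}$. We may assume that $\delta$ is positive and small.

Let $a(u)\ge b(u)$ be the two largest of the numbers $\alpha_ju-u$, where $\alpha_j$ is the envelope of $\mathcal F_j$. Let $K_1,K_2>1$ be large constants, chosen below, and put $\epsilon=K_1\delta^{1/4}$. On $\{a\le\epsilon\}$, replace every map by the identity. Now fix a component $J$ of $\{a>\epsilon\}$.

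**Case I: $b\le K_2\epsilon$ on $J$.** On each component $J'\subset J$ of $\{a>K_2\epsilon\}$, exactly one index $j$ has $\alpha_j-\mathrm{id}>K_2\epsilon$. This index is constant on $J'$ by connectedness. On $J'$, follow $f_j(s)$ by the increasing affine map from $f_j(s)J'$ onto $J'$. Use the identity for the other predictors on $J'$, and for all predictors on the rest of $J$. The resulting maps commute, and the error is at most $\Lambda K_2\epsilon$.

**Case II: $b$ exceeds $K_2\epsilon$ somewhere on $J$.** Let $z\in J$ maximize $b$. Let $\mathcal B$ be the family ranked second at $z$, and let $\mathcal A$ be the union of the others. Their envelopes satisfy
$$a=\max(\alpha,\beta)-\mathrm{id},\qquad b\ge\min(\alpha,\beta)-\mathrm{id},\qquad \alpha z-z=a(z),\qquad\beta z-z=b(z).$$
Choose $g\in\mathcal B$ with $gz=z+\epsilon$, and let $H$ be its counting function. Put
$$\ell=g-\mathrm{id},\qquad z_i=\alpha^iz,\qquad U_i=[z_{i-6},z_{i+6}],\qquad D_f(u)=H(fu)-H(u).$$
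We will show that every $D_f$ is constant on $J$ up to a bounded error. The constants $c,C,C_0$ in Steps 1–3 do not depend on $K_1$ or $K_2$.

*Step 1: local estimates.* Any two points of $U_i$ are related by a word of length 12 in $\mathcal A$. By (S.4), if $\ell\ge C\delta$ somewhere in $U_i$, then $\ell$ is positive on $U_i$ and varies there by at most a constant factor. In particular $\ell\asymp\epsilon$ on $U_0$. So
$$N:=D_\alpha(z)\asymp a(z)/\epsilon,\qquad N':=D_\beta(z)\asymp b(z)/\epsilon,\qquad cK_2\le N'\le N\le C/\epsilon.$$

Call an index $i$ *good* if
$$z_i,z_{i+1}\in I_g,\qquad N/2\le D_\alpha(z_i)\le2N,\qquad\beta z_i\le z_{i+2}.$$
The index $0$ is good.

Let $i$ be good with $z_i\in J$, and write $L_i=z_{i+1}-z_i$. Then $\epsilon<a(z_i)\le(1+\Lambda)L_i$. Since $D_\alpha(z_i)\le2N$, we have $\ell\ge cL_i/N\ge c\epsilon^2$ somewhere in $[z_i,z_{i+1}]$. By (S.4) and the bounds on $D_\alpha(z_i)$, it follows that throughout $U_i$,
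$$\ell\asymp L_i/N\ge c\epsilon^2,\qquad\alpha-\mathrm{id}\asymp L_i,\qquad\beta-\mathrm{id}\le CL_i.\tag{S.5}$$

By Lemma 2, the elements of $\mathcal B$ commute on $U_i$ up to an error $\kappa=C\delta$, and we take $\kappa\ge\delta$. Fix $K_1$ so large that (S.5) gives $\ell\ge\sqrt\kappa$. Then the hypotheses of Lemma 3 hold on $U_i$. Also, each interval $[z_k,z_{k+1}]\subset U_i$ has $H$-length at least $cN$, which exceeds $20$ when $K_2$ is large.

*Step 2: propagation.* Let $i_0\le0\le i_1$, and suppose that every $i\in[i_0,i_1]$ is good with $z_i\in J$. Put $I=[z_{i_0-6},z_{i_1+6}]$. Take $f\in\mathcal A\cup\mathcal B$ and consider the points $u_n=g^nz$ in $[z_{i_0-3},z_{i_1+3}]$. Their images $y_n=fu_n$ satisfy $|y_{n+1}-gy_n|\le\kappa$.

Since $i_0,i_1$ are good and $\|\alpha\beta-\beta\alpha\|\le\delta$,
$$\beta z_{i_1+3}\le z_{i_1+5}+C\delta,\qquad\beta^{-1}z_{i_0-3}\ge z_{i_0-5}-C\delta.$$
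So the $y_n$ lie in $I$, at $H$-distance at least $cN-1$ from its ends. Lemma 3 gives $|D_f(u_n)-D_f(z)|\le C$. By monotonicity,
$$|D_f(u)-D_f(z)|\le C_0\qquad\text{for }u\in[z_{i_0-2},z_{i_1+2}].\tag{S.6}$$
Taking maxima over $f$ shows that (S.6) also holds for $\alpha$ and $\beta$.

Fix $K_2$ so large that, in addition, $N'\ge3C_0$ and the margin $cN-1$ exceeds $C_0$. For $i=i_0-1$ and $i=i_1+1$, we then have $|D_\alpha(z_i)-N|\le C_0$ and
$$H(z_{i+2})-H(z_i)\ge2N-2C_0\ge N'+C_0\ge D_\beta(z_i).$$
Hence both indices are good.

By induction, every $i$ with $z_i\in J$ is good. There are finitely many such indices, because $L_i\ge c\epsilon$. From now on let $[i_0,i_1]$ be the set of all of them. Then (S.6) holds on all of $J$.

*Step 3: construction of the link.* For $i\in[i_0,i_1]$, both $D_\alpha(z_i)$ and $D_\beta(z_i)$ are at least $N'/2$. By the choice of $z$,
$$b(z)\ge b(z_i)\ge cN'\ell(z_i)\ge c\,b(z)\,\ell(z_i)/\epsilon.$$
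Thus $\ell\le C\epsilon$ on $I$, and $H^{-1}$ is $C\epsilon$-Lipschitz on $H(I)$. By (S.6) and the margin in Step 2,
$$|H^{-1}\{H(u)+D_f(z)\}-fu|\le C\epsilon\qquad(u\in J,\ f\in\mathcal A\cup\mathcal B).$$

Every such $f$ moves the endpoints of $J$ by at most $\Lambda\epsilon$. Lemma 1 therefore provides a single $\tilde H$ such that all the maps
$$\tilde f_j(s)=\tilde H^{-1}\{\tilde H+D_{f_j(s)}(z)\}$$
are within $C\epsilon$ of $f_j(s)$ on $J$. These maps commute and are continuous in $s$.

In both cases $\tilde f_j(0)=\mathrm{id}$, so the $\tilde f_j$ are the main effects of the resulting order-free model. ∎

### A.4 Proof of Theorem 3(a)

Put $\epsilon=15\log\Lambda/\log(1/\delta)$. If $\epsilon\geq1$, take $\tilde f=\tilde g=\mathrm{id}$. Otherwise $L=\lceil5/\epsilon\rceil$ satisfies
$$\Lambda^{2L}\delta\le8^{-1/\epsilon}\le\epsilon/8.$$
Let $\mathcal S=\{f^{\pm1},g^{\pm1}\}$ and $a(u)=\operatorname{diam}\mathcal Su$. Then $|hu-u|\le a(u)$ for $h\in\mathcal S$. Use the identity on $\{a\le\epsilon\}$.

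Fix a component $J$ of $\{a>\epsilon\}$ and a point $z\in J$. After exchanging $f$ and $g$ and inverting $g$ if necessary, we have $gz=\max\mathcal Sz>z$. Write $u_n=g^nz$.

For $h\in\mathcal S$, induction gives $\|hg^n-g^nh\|\le\Lambda^{|n|+2}\delta$. Apply this to $h$ at $u_n$ and to $h^{-1}$ at $u_{n-1}$ to get
$$u_{n-1}-\Lambda^{|n|+4}\delta\le hu_n\le u_{n+1}+\Lambda^{|n|+2}\delta.$$
So $u_{n+1}-u_{n-1}\ge\epsilon/2$ whenever $u_n\in J$ and $|n|\le L$. Summing over $n$ shows that $\bar J\subset[u_{-L},u_L]$. Also $u_{-1}-u_{-2}\ge\epsilon/(4\Lambda^2)$, so $fz\in[u_{-2},u_1]\subset I_g$.

On $[z,gz]$, let $\hat f$ be $f$ followed by the increasing affine map from $[fz,fgz]$ onto $[fz,gfz]$. Extend it by $\hat fg^n=g^n\hat f$. This defines a homeomorphism of $I_g$ that commutes with $g$, and
$$|\hat f-f|\le2\Lambda^{L+2}\delta\le\epsilon\quad\text{on }J.$$
Apply Lemma 1 with $r=\epsilon$ and the counting function $H$ of $g$, taking $\Phi=H\hat fH^{-1}$ and $\Phi=Hg^{\pm1}H^{-1}$. This gives commuting homeomorphisms of $J$ within $7\epsilon$ of the two original maps. ∎

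### A.5 Proof of Corollary 1

*Upper bounds.* Theorem 2(a) gives $\Delta(m)\ge cr^4$ in the continuous case, and (4) gives $\Delta(m)\ge e^{-C/r}$ in the binary case. If an estimate $\hat m$ has uniform error below $\Delta(m)/2$, the class nearer to $\hat m$ is the correct one.

Regard $Y_i$ as a distribution function on $[0,1]$ and draw $V_i$ from it. Given $X_i$, the variable $V_i$ has distribution function $m(X_i)$. Estimate $m$ by the empirical distribution function of the $V_i$ within each cell. The cells are the four design points in the binary case, and squares of side about $n^{-1/5}$ in the continuous case. The Dvoretzky–Kiefer–Wolfowitz inequality and a union bound give uniform error $O(n^{-1/5})$ with probability tending to one, uniformly over the laws considered. Hence $n(r)\le Cr^{-20}$ in the continuous case and $n(r)\le e^{C/r}$ in the binary case.

*Lower bounds.* Let $Y(u)=\mathbf 1\{m(X)u\ge U\}$, with $U$ uniform and independent of $X$. Observing $Y$ is equivalent to observing one draw from the distribution function $m(X)$. For two regression functions $m,\bar m$, the laws of the sample therefore differ in total variation by at most
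$$\frac n2\sup_x\int_0^1|\partial_u\{m(x)-\bar m(x)\}|\,du.$$
A successful rule requires this to be at least $1/2$.

In the continuous case, use Section 5.1 with $\epsilon\asymp r$. Then (5) gives $n(r)\ge cr^{-4}$.

In the binary case, take $f,g$ from Section 5.2 with $\Lambda=2$, and let $m(x)=g^{x_2}f^{x_1}$ and $\bar m(x)=f^{x_1}g^{x_2}$. Both satisfy Assumption 1 with constant 16, and both have $\rho\ge c/N$ by (2). With $N\asymp1/r$, (6) gives $n(r)\ge e^{c/r}$ for small $r$. ∎

### A.6 Proof of Lemmas

#### A.6.1 Proof of Lemma 1

Take $0<\gamma<\min\{r/\Lambda,(t-s)/2\}$, and let $\tilde H$ agree with $H$ on $[s+\gamma,t-\gamma]$. Let $\Pi$ be the projection onto this interval, so that $\Pi\tilde H^{-1}=\Pi H^{-1}$. Write $\tilde f=\tilde H^{-1}\Phi\tilde H$ and $\hat f=H^{-1}\Phi H$. On $[s+\gamma,t-\gamma]$,
$$|\tilde f-f|\le|\tilde f-\Pi\hat f|+|\Pi\hat f-\Pi f|+|\Pi f-f|\le\gamma+r+(r+\gamma)\le4r.$$
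On $(s,s+\gamma)$, monotonicity places both $f$ and $\tilde f$ in $[s-r,s+6r]$. The right end is symmetric. ∎

#### A.6.2 Proof of Lemma 2

Here constants may also depend on $M$, and $\approx$ means equality up to $O(\delta)$.

Put $b=\beta u-u$ and $W=\mathcal B^4u$. The interval $W$ has length at most $Cb$, so we may assume that $b$ exceeds a large multiple of $\delta$. By (S.4), both $\alpha$ and $\alpha^{-1}$ then move every point of $W$ by at least $cb$. Hence each $v\in W$ equals $f_vu$ for a word $f_v$ of bounded length in $\mathcal A$.

For a word $w$ of bounded length in $\mathcal B$, we have $wv\approx f_v(wu)$. So any two such words satisfy
$$wv-w'v\approx\theta\,(wu-w'u)\qquad(v\in W),\tag{S.7}$$
where $\theta\in[c,C]$ depends on $v,w,w'$.

Fix $h\in\mathcal B$ with $hu\ge u$, and let $\mathcal Y=\{y\in\mathcal B:u\le yu\le hu\}$. Write $e(y)=hyh^{-1}y^{-1}$ and $d(y)=e(y)u-u$. The following identities are exact:
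$$e(y^2)=e(y)\cdot y\,e(y)\,y^{-1},\qquad e(yh)=e(y).$$
Let $y\in\mathcal Y$. Apply (S.7) to $e(y)$ and the identity at $v=y^{-1}u$, and then apply the bi-Lipschitz map $e(y)y$. By the first identity,
$$d(y^2)\approx(1+\theta')\,d(y)\qquad\text{for some }\theta'\ge c.\tag{S.8}$$

Next, $u\le y^2u\le yhu\approx f_{hu}(yu)$. So $y^2u$ is within $O(\delta)$ of the interval
$$[u,hu]\cup f_{hu}[u,hu].$$
Since $\mathcal Yu=[u,hu]$, there is $w\in\mathcal Y$ such that $y^2u\approx w'u$ for $w'=w$ or $w'=wh$. By (S.7), $y^2\approx w'$ on $W$. Using this at $y^{-2}u$ and at $h^{-1}y^{-2}u$ gives
$$d(y^2)\approx d(w')=d(w).$$
Together with (S.8), this shows that $D=\sup_{\mathcal Y}|d|$ satisfies $(1+c)D\le D+C\delta$. Hence $D\le C\delta$.

By (S.7), $e(y)\approx\mathrm{id}$ on $W$, so $hy\approx yh$ on $\mathcal B^2u$. Evaluating at $u$, $h^{-1}u$, $y^{-1}u$ and $h^{-1}y^{-1}u$ shows that $h^{\pm1}$ and $y^{\pm1}$ commute at $u$ up to $O(\delta)$. Every pair in $\mathcal B$ has this form: invert each map if necessary so that it does not move $u$ to the left, and let $h$ be the one that moves $u$ farther. ∎

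#### A.6.3 Proof of Lemma 3

Put $\eta=\sqrt\kappa$. In this proof $\approx$ means equality up to $O(\eta)$. We construct a function $S$ such that
$$|S-H|\le3,\qquad S(gu)\approx S(u)+1,\qquad S(u)\approx S(v)\ \text{ if }|u-v|\le\kappa.\tag{S.9}$$
This suffices. Since $y_{i+1}-y_i\ge\eta/2$, we have $k\le2/\eta$, and so $|S(y_k)-S(y_0)-k|\le Ck\eta\le C$.

By the margin in the hypothesis, we only need indices $n$ with $[u_{n-5},u_{n+5}]\subset I$.

*Step 1: a periodic local model.* Define a homeomorphism $P_n:\mathbb R\to I_g$ by
$$P_n(i+t)=g^i\{u_n+t(u_{n+1}-u_n)\}\qquad(i\in\mathbb Z,\ t\in[0,1]).$$
In this chart $g$ is translation by one. On $[-5,5]$, the slopes of $P_n$ are comparable to $u_{n+1}-u_n\ge\eta$. An error of size $O(\kappa)$ therefore becomes an error of size $O(\eta)$ in the chart.

For $x\in[0,1)$, connectedness provides $g_x\in\mathcal B$ with $g_xu_n=P_n(x)$. We take $g_0=\mathrm{id}$. Since $g_x$ almost commutes with $g$, the map $G_x=P_n^{-1}g_xP_n$ sends $[-3,3]$ into $[-4,5]$. It is $C$-bi-Lipschitz there, and $G_x(y+1)\approx G_x(y)+1$. Define
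$$R_{i+x}(j+y)=i+j+G_x(y)\qquad(i,j\in\mathbb Z,\ x,y\in[0,1)).$$
Then $R_0=\mathrm{id}$ and $|R_x(y)-x-y|\le3$. For $x\in[0,1)$, we have $R_x\approx G_x$ on $[-3,3]$.

For all real $x,t$ and $y\le y'$,
$$R_x(y)\approx R_y(x),\qquad R_xR_t(y)\approx R_tR_x(y),\tag{S.10}$$
$$c(y'-y)-C\eta\le R_x(y')-R_x(y)\le C(y'-y)+C\eta.\tag{S.11}$$
To see this, subtract integers to reduce to $x,t,y,y'-y\in[0,1)$. Then (S.10) is the approximate commutativity of $\mathcal B$, since $R_x(y)=G_xG_y(0)$. The bounds (S.11) follow from the bi-Lipschitz property of $G_x$. By (S.10), they also hold for increments in the subscript.

*Step 2: errors add.* Let $\theta\ge\eta$. Suppose that two sequences $v_i,v_i'$ have $v_0=v_0'$ and
$$|v_{i+1}-R_xv_i|\le\theta,\qquad|v'_{i+1}-R_xv'_i|\le\theta.$$
We claim that
$$|v_i-v_i'|\le Ci\theta.\tag{S.12}$$
Put $t_i=Ki\theta$. If $v_i'\le R_{t_i}v_i$, then (S.10) and (S.11) give
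$$v'_{i+1}\le R_xR_{t_i}v_i+C\theta\le R_{t_i}R_xv_i+C\theta\le R_{t_i}v_{i+1}+C\theta.$$
The constants do not depend on $i$ or $K$. For large $K$, the right side is therefore at most $R_{t_{i+1}}v_{i+1}$. By induction, $v_i'\le R_{t_i}v_i\le v_i+Ci\theta$ for all $i$. Exchanging the two sequences proves (S.12).

Define the rotation number
$$\sigma_n(x)=\limsup_{i\to\infty}R_x^i(0)/i.$$
It satisfies $\sigma_n(0)=0$, $\sigma_n(1)=1$ and $|\sigma_n(x)-x|\le3$. By (S.12),
$$|\sigma_n(x)-\sigma_n(x')|\le C(|x-x'|+\eta).\tag{S.13}$$

*Step 3: neighboring charts agree.* Let $R'$ be the model for the index $n+1$, and put $\phi=P_{n+1}^{-1}gP_n$. This map fixes $0$ and commutes with integer translations.

Take $x,y\in[0,1)$. Let $g'\in\mathcal B$ be the element chosen for $\phi x$ in chart $n+1$, so that $g'gu_n=gg_xu_n$. Then
$$g'gg_yu_n=g_yg'gu_n+O(\kappa)=g_ygg_xu_n+O(\kappa)=gg_xg_yu_n+O(\kappa),$$
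where all the commutations take place in $[u_n,u_{n+1}]$. In the chart, this says that
$$R'_{\phi x}(\phi y)\approx\phi R_x(y).$$
By periodicity the relation holds for every real $y$. Apply (S.12) to the sequences $\phi R_x^i(0)$ and $(R'_{\phi x})^i(0)$. Since $|\phi-\mathrm{id}|\le1$, we obtain
$$\sigma_{n+1}(\phi x)\approx\sigma_n(x).\tag{S.14}$$

Finally, set $S(P_nx)=n+\sigma_n(x)$ for $x\in[0,1]$. These definitions agree at the points $u_n$, and $|S-H|\le3$. The second property in (S.9) is (S.14). The third follows from (S.13), because two points within $\kappa$ of each other lie in the same or adjacent intervals $[u_n,u_{n+1}]$. ∎
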